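\documentclass[10pt,a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HT}{\mathcal{HT}}
\newcommand{\Gs}{\Gamma_{\star}}
\newcommand{\Os}{\Omega_{\star}}
\newcommand{\rp}{\rho_{\mathrm{pop}}}
\newcommand{\rs}{\rho_{\mathrm{sam}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Analysis of Covariate Adjusted Precision Matrix Estimation without Chaining}
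\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of a theorem of Lv, Cui and Liu on covariate adjusted precision matrix estimation: without resampling, alternating gradient descent with hard thresholding converges linearly up to an error of minimax order. The original proof rests on generic chaining and the majorizing measure theorem. We use the fact that every random term in the iteration is a multilinear form, so that a net at a single scale and Chernoff's bound suffice. The rate and the sample size are unchanged, and we correct one misprinted exponent in the statement. We also prove the extension to convex constraints without chaining, when there are at least as many samples as responses. An example shows that this extension is false without a condition of that kind.
\end{abstract}

\section{Introduction}
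In a regression with many responses, one often wants to know both how the predictors act on the responses and how the responses depend on each other once that action is removed. With $n$ observations, $d$ predictors and $m$ responses, the model is
\begin{equation}\label{model}
Y=X\Gs+E,
\end{equation}
where $X\in\RR^{n\times d}$ and $Y\in\RR^{n\times m}$ are observed, and the rows of $E$ are Gaussian with precision matrix $\Os$. Covariate adjusted precision matrix estimation asks for both $\Gs\in\RR^{d\times m}$ and $\Os\in\RR^{m\times m}$, under a structural prior such as sparsity.

Rothman et al.\ \cite{RLZ} and Yin and Li \cite{YL} study penalized likelihood estimators for this model, and Cai et al.\ \cite{CLLX} bound the error of a two-stage estimator. Chen and Gu \cite{CG} and Chen et al.\ \cite{CXWMG} prove linear convergence of gradient descent with hard thresholding. They draw new samples at every iteration, which costs a logarithmic factor. Lv, Cui and Liu \cite{LCL} remove both the resampling and this factor. Their tool is generic chaining, which Chen and Banerjee \cite{CB} use for the same purpose in a related model. We know of no other proof of the theorem of \cite{LCL}. All our references to that paper concern its arXiv version.

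In this paper, we revisit the analysis of \cite{LCL} in three respects. (1) We prove its main theorem with one elementary probabilistic lemma in place of seven chaining arguments. (2) We prove the deterministic estimates, which \cite{LCL} imports from earlier work, by short direct computations. These allow smaller sparsity parameters and do not need symmetric iterates. (3) We show that its extension to convex constraints fails in general when $m$ is much larger than $n$, and we prove that extension for $n\ge m$.

\section{Model and Algorithm}
We write $\|\cdot\|$ for the operator norm, $\fn{\cdot}$ for the Frobenius norm, and $\ip{A}{B}=\tr(A^TB)$. Up to constants, the negative log-likelihood of \eqref{model} is
\[
f_n(\Gamma,\Omega)=-\log|\Omega|+\frac1n\tr\{(Y-X\Gamma)\Omega(Y-X\Gamma)^T\},
\]
with gradients
\begin{equation}\label{grad}
\nabla_\Gamma f_n=-\frac2nX^T(Y-X\Gamma)\Omega,\qquad
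\nabla_\Omega f_n=-\Omega^{-1}+\frac1n(Y-X\Gamma)^T(Y-X\Gamma).
\end{equation}
The operator $\HT(\cdot,s)$ keeps $s$ entries of largest magnitude (all entries, if there are fewer) and sets the others to zero. Ties are broken arbitrarily. Should an iterate $\Omega_t$ fail to be symmetric, the formulas \eqref{grad} are used as written.

\begin{algo}[Alternating gradient descent with hard thresholding \cite{CXWMG}]\label{algHT}
Given $(\Gamma_0,\Omega_0)$, step sizes $\eta_\Gamma,\eta_\Omega$ and positive integers $s_\Gamma,s_\Omega$, compute for $t=0,1,\dots$
\[
\Gamma_{t+1}=\HT\big(\Gamma_t-\eta_\Gamma\nabla_\Gamma f_n(\Gamma_t,\Omega_t),s_\Gamma\big),\qquad
\Omega_{t+1}=\HT\big(\Omega_t-\eta_\Omega\nabla_\Omega f_n(\Gamma_t,\Omega_t),s_\Omega\big).
\]
\end{algo}

A pair $(\Gamma,\Omega)$ is \emph{feasible} if $\Gamma$ and $\Omega$ have at most $s_\Gamma$ and $s_\Omega$ nonzero entries. The error at step $t$ is
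\[
\Delta_t=\max(\fn{\Gamma_t-\Gs},\fn{\Omega_t-\Os}).
\]

\section{Main Theory}
\subsection{Elementary analysis of the alternating gradient descent with hard thresholding}
We work under the two assumptions of \cite{LCL}.

\begin{assumption}\label{asE}
The matrix $E$ has independent $\cN(0,\Os^{-1})$ rows, and the spectrum of $\Os$ lies in $[\nu_{\min},\nu_{\max}]$ with $\nu_{\min}>0$.
\end{assumption}

\begin{assumption}\label{asX}
The matrix $X$ is independent of $E$ and has independent $\cN(0,\Sigma_X)$ rows. The spectrum of $\Sigma_X$ lies in $[\tau_{\min},\tau_{\max}]$ with $\tau_{\min}>0$.
\end{assumption}

\begin{definition}[Gaussian width and sparse spheres]
The Gaussian width of a bounded set $\cT$ is $\omega(\cT)=\EE\sup_{x\in\cT}\ip{g}{x}$, where $g$ is standard Gaussian. For $k\ge1$, the $k$-sparse sphere consists of the unit vectors with at most $k$ nonzero entries. In both notions a matrix is regarded as a vector.
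\end{definition}

Let $\omega_\Gamma$ and $\omega_\Omega$ be the widths of the $2s_\Gamma$-sparse sphere in $\RR^{d\times m}$ and of the $2s_\Omega$-sparse sphere in $\RR^{m\times m}$. The radius, the step sizes and the population rate are those of \cite{LCL}:
\begin{gather*}
R=\min\Big\{\frac{\tau_{\min}\nu_{\min}}{2\tau_{\max}},\frac1{8\tau_{\max}\nu_{\max}^2},1\Big\},\qquad
\eta_\Gamma=\frac1{\tau_{\max}\nu_{\max}+\tau_{\min}\nu_{\min}},\qquad
\eta_\Omega=\frac{8\nu_{\max}^2\nu_{\min}^2}{16\nu_{\max}^2+\nu_{\min}^2},\\
\rp=\max\Big\{1-2\eta_\Gamma(\tau_{\min}\nu_{\min}-\tau_{\max}R),\
1-\eta_\Omega\Big(\frac1{4\nu_{\max}^2}-\tau_{\max}R\Big)\Big\}.
\end{gather*}
These definitions give
\begin{equation}\label{rhorange}
\frac{15}{17}\le\rp\le\max\Big\{1-\frac{\tau_{\min}\nu_{\min}}{\tau_{\max}\nu_{\max}+\tau_{\min}\nu_{\min}},\
1-\frac{\nu_{\min}^2}{16\nu_{\max}^2+\nu_{\min}^2}\Big\}<1.
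\end{equation}
The proofs remain valid if $\rp$ is replaced by any larger number below $1$.

\begin{theorem}[Linear convergence]\label{thmHT}
Let Assumptions \ref{asE} and \ref{asX} hold, let $\Gs$ and $\Os$ have $s_\Gamma^\star$ and $s_\Omega^\star$ nonzero entries, and choose
\begin{equation}\label{sparsity}
s_\Gamma\ge(1-\rp)^{-2}s_\Gamma^\star,\qquad s_\Omega\ge(1-\rp)^{-2}s_\Omega^\star.
\end{equation}
Let $\Delta_0\le R$, where the starting point is either non-random, or feasible with arbitrary dependence on the data. If $u>0$ and
\begin{equation}\label{samples}
n\ge C_1\frac{(\omega_\Gamma+\omega_\Omega+u)^2}{\rp(1-\sqrt{\rp})^2R^2},
\end{equation}
then, with probability at least $1-8e^{-u^2}$, Algorithm \ref{algHT} satisfies
\begin{equation}\label{conclusion}
\Delta_{t+1}\le\rho^{t+1}\Delta_0+\frac{\epsilon}{1-\rho}\qquad\text{for all }t\ge0.
\end{equation}
Here $\rho=\sqrt{\rp}+\rs<1$ and
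\[
\rs=\frac{C_2}{\sqrt{\rp}}\frac{\omega_\Gamma+\omega_\Omega+u}{\sqrt n},\qquad
\epsilon=\frac{C_3}{\sqrt{\rp}}\max\Big\{\frac1{\sqrt{\nu_{\max}\tau_{\max}}}\frac{\omega_\Gamma+u}{\sqrt n},\
\nu_{\min}\frac{\omega_\Omega+u}{\sqrt n}\Big\}.
\]
The constant $C_3$ is absolute, and $C_1,C_2$ depend only on $\tau_{\min},\tau_{\max},\nu_{\min},\nu_{\max}$.
\end{theorem}

\begin{remark}[Comparison with the statement in \cite{LCL}]
This is \cite[Theorem 1]{LCL}, with $8$ in place of $14$ and with the same dependence of the constants as in its proof. The sparsity condition is printed there as $s\ge(1+4(1/\rp-1)^{2})s^\star$. The exponent is a misprint for $-2$. That is what the proof in \cite{LCL} uses, it agrees with \cite[Theorem 4.3]{CG}, and the statement is false with the exponent $2$ (Section \ref{exExponent}). Since $\rp>1/2$, the intended condition $s\ge(1+4\rp^2/(1-\rp)^2)s^\star$ implies \eqref{sparsity}.
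\end{remark}

\begin{remark}[Starting point]
The proof in \cite{LCL} tacitly takes the starting point to be feasible, as the output of its initialization is. We also admit dense non-random starting points. A starting point that is both dense and chosen from the data cannot be allowed (Section \ref{exStart}).
\end{remark}

\begin{remark}[Technique to remove chaining]
The proof in \cite{LCL} estimates the increments of seven random processes and applies Dirksen's chaining theorem \cite{Dirksen} to each. It then compares Talagrand's functionals $\gamma_1$ and $\gamma_2$, and returns to Gaussian widths by the majorizing measure theorem. These steps can all be dropped. Once repeated arguments are treated as separate variables, each process is linear in each of at most three variables. Its supremum over sparse spheres is therefore at most $8$ times its maximum over fixed $1/2$-nets.

The individual tools are classical. The net argument is the one used for the restricted isometry property in \cite{BDDW,MPT}, and the chi-square computation is as in \cite{LM}. The separation of a step into a population part and a sample part follows \cite{BWY,CXWMG,LCL}.
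\end{remark}

\subsection{Extension to general convex constraints}
Let $\cK_\Gamma\ni\Gs$ and $\cK_\Omega\ni\Os$ be closed convex sets with more than one point, such as the sublevel sets of convex regularizers used in \cite{LCL}. A feasible pair is now an element of $\cK_\Gamma\times\cK_\Omega$.

\begin{algo}[Alternating projected gradient descent \cite{LCL}]\label{algPG}
Run Algorithm \ref{algHT} with the two thresholding operators replaced by the Euclidean projections onto $\cK_\Gamma$ and $\cK_\Omega$.
\end{algo}

Let $\bar\omega_\Gamma$ and $\bar\omega_\Omega$ be the widths of the sets of unit vectors in $\mathrm{cone}(\cK_\Gamma-\Gs)$ and $\mathrm{cone}(\cK_\Omega-\Os)$.

\begin{theorem}[Linear convergence]\label{thmPG}
Let Assumptions \ref{asE} and \ref{asX} hold, and let the starting point be non-random or feasible, with $\Delta_0\le R$. If $u>0$,
\[
n\ge m\qquad\text{and}\qquad n\ge C_4\frac{(\bar\omega_\Gamma+\bar\omega_\Omega+u)^2}{(1-\rp)^2R^2},
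\]
then Algorithm \ref{algPG} satisfies \eqref{conclusion} with probability at least $1-8e^{-u^2}$, where $\rho=\rp+\rs<1$ and
\[
\rs=C_5\frac{\bar\omega_\Gamma+\bar\omega_\Omega+u}{\sqrt n},\qquad
\epsilon=C_6\max\Big\{\frac1{\sqrt{\nu_{\max}\tau_{\max}}}\frac{\bar\omega_\Gamma+u}{\sqrt n},\
\nu_{\min}\frac{\bar\omega_\Omega+u}{\sqrt n}\Big\}.
\]
The constant $C_6$ is absolute, and $C_4,C_5$ depend only on $\tau_{\min},\tau_{\max},\nu_{\min},\nu_{\max}$.
\end{theorem}

\begin{remark}[The condition $n\ge m$]
Theorem 3 of \cite{LCL} omits this condition, and Section \ref{exConvex} gives a counterexample to it with $m\gg n$. The step that fails is the inequality $\gamma_1\le\gamma_2^2$, which cannot hold for all sets because its two sides scale differently under dilation. The initialization guarantee in \cite[Corollary 1]{LCL} already asks for order $m^2$ samples, so our condition costs nothing when the two results are combined.
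\end{remark}

\section{Discussion}
For sparse priors, multilinearity is enough to remove resampling. For general convex priors, Gaussian comparison does the same job when $n\ge m$. We have not revisited the separate guarantees for initialization in \cite{LCL}. It would be interesting to identify the quantity that should replace $\bar\omega_\Omega$ when $n<m$.

\clearpage
\begin{center}
\textbf{\large Supplementary for A Short Analysis of Covariate Adjusted Precision Matrix Estimation without Chaining}
\end{center}

The proof of Theorem \ref{thmHT} consists of Sections \ref{secPre}--\ref{secHT} and the proofs of Lemmas \ref{lemNet}--\ref{lemInv}. The letters $C,c$ denote positive absolute constants, and $K$ denotes a constant depending only on $\tau_{\min},\tau_{\max},\nu_{\min},\nu_{\max}$. Their values may vary between occurrences. We assume $u\ge1$, since otherwise $1-8e^{-u^2}<0$.

\section{Preliminaries}\label{secPre}
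Let $Z\in\RR^{n\times p}$ have independent standard Gaussian entries. For $A,B\in\RR^{p\times m}$, put
\[
W=\frac1nZ^TZ-I,\qquad Q(A,B)=\ip{A}{WB}.
\]

\begin{definition}[Product form]
A product form in the matrix variables $V_1,\dots,V_\ell$, $\ell\le3$, is a function $F=Q(A,B)$ in which $A$ and $B$ are products of these variables and of non-random matrices. Each variable occurs exactly once, and at least one occurs in $A$. The \emph{scale} of $F$ is the product of the operator norms of the non-random factors, adjacent ones being merged into a single factor.
\end{definition}

Thus a product form is multilinear. The next lemma contains all the probability needed for Theorem \ref{thmHT}.

\begin{lemma}\label{lemNet}
Let $F$ be a product form of scale $\sigma$. Let $\cT_1,\dots,\cT_\ell$ be sparse spheres, each possibly enlarged by one non-random unit vector, and put $h=u+\sum_i\omega(\cT_i)$. If $n\ge h^2$, then with probability at least $1-e^{-u^2}$,
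\begin{equation}\label{deviation}
\sup_{\cT_1\times\dots\times\cT_\ell}|F|\le C\sigma\frac{h}{\sqrt n}.
\end{equation}
\end{lemma}

For a set $\cT$ of unit vectors, write $\|x\|_\cT=\sup_{v\in\cT}|\ip{v}{x}|$. This seminorm is bounded by the Euclidean norm. We need two deterministic lemmas. The first is a form of the thresholding bounds of \cite{LZALH,SL}. The second takes the place of the usual contraction estimate for smooth, strongly convex functions.

\begin{lemma}\label{lemHT}
Let $x_\star$ have $s^\star<s$ nonzero entries, let $\theta=\sqrt{s^\star/s}$, and let $\cT$ contain the $2s$-sparse sphere. Then for every $x$,
\[
\|\HT(x,s)-x_\star\|_2\le(1-\theta)^{-1/2}\|x-x_\star\|_\cT.
\]
\end{lemma}

\begin{lemma}\label{lemInv}
If $\|D\|\le\nu_{\min}/2$ and $0\le\eta\le\nu_{\min}^2/2$, then $\Omega=\Os+D$ is invertible and
\[
\fn{D-\eta(\Os^{-1}-\Omega^{-1})}\le\Big(1-\frac{\eta}{2\nu_{\max}^2}\Big)\fn{D}.
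\]
\end{lemma}

\section{Model}
By Assumptions \ref{asE} and \ref{asX}, we have $X=ZL$ and $E=ZJ$, where $Z\in\RR^{n\times(d+m)}$ is standard Gaussian and
\[
L=\begin{pmatrix}\Sigma_X^{1/2}\\0\end{pmatrix},\qquad
J=\begin{pmatrix}0\\ \Os^{-1/2}\end{pmatrix}.
\]
Put $P=\Gamma-\Gs$, $D=\Omega-\Os$ and $M=J-LP$, so that $Y-X\Gamma=ZM$. Substituting $Z^TZ/n=I+W$ in \eqref{grad} gives
\begin{align}
\nabla_\Gamma f_n&=2\Sigma_XP\Omega-2L^TWM\Omega,\label{gradG}\\
\nabla_\Omega f_n&=\Os^{-1}-\Omega^{-1}+P^T\Sigma_XP+M^TWM.\label{gradO}
\end{align}
We test the terms containing $W$ against $V\in\RR^{d\times m}$ and $U\in\RR^{m\times m}$ and multiply out:
\begin{align}
\ip{V}{L^TWM\Omega}&=Q(LV,J\Os)+Q(LV,JD)-Q(LV,LP\Os)-Q(LV,LPD),\label{expG}\\
\ip{U}{M^TWM}&=Q(JU,J)-Q(JU,LP)-Q(LPU,J)+Q(LPU,LP).\label{expO}
\end{align}
All eight terms are product forms, provided that the two copies of $P$ in the last one are regarded as separate variables. The first terms of \eqref{expG} and \eqref{expO} have scales at most $\sqrt{\tau_{\max}\nu_{\max}}$ and $1/\nu_{\min}$, respectively. Each of the other six has scale at most $K$ and contains $P$ or $D$.

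\section{Analysis of the hard thresholding iteration (Proof of Theorem \ref{thmHT})}\label{secHT}
Let $\cT_\Gamma$ and $\cT_\Omega$ be the sparse spheres that define $\omega_\Gamma$ and $\omega_\Omega$. For a non-random starting point, adjoin to them the directions of $\Gamma_0-\Gs$ and $\Omega_0-\Os$, if these are nonzero. Adjoining a unit vector $v$ to a set containing a unit vector $v'$ raises the width by at most $\EE\ip{g}{v-v'}_+\le1\le u$. Now the errors of every iterate, including the initial one, are multiples of elements of $\cT_\Gamma$ and $\cT_\Omega$. Put
\[
\delta=\frac{\omega_\Gamma+\omega_\Omega+u}{\sqrt n}.
\]

Apply Lemma \ref{lemNet} to the eight forms, with $V,P\in\cT_\Gamma$ and $U,D\in\cT_\Omega$. In each case $h\le4\delta\sqrt n$, so \eqref{samples} gives $n\ge h^2$ when $C_1\ge16$. With probability at least $1-8e^{-u^2}$, all eight bounds hold. The rest of the proof is deterministic on this event.

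Suppose that $\Delta_t\le R$. Write $P=\Gamma_t-\Gs$ and $D=\Omega_t-\Os$, and evaluate all gradients at $(\Gamma_t,\Omega_t)$. By homogeneity and $\Delta_t\le1$, each of the six terms containing $P$ or $D$ is at most $K\delta\Delta_t$ in absolute value, for all $V\in\cT_\Gamma$ and $U\in\cT_\Omega$.

\subsection{The update of $\Gamma$}
The self-adjoint map $P\mapsto\Sigma_XP\Os$ has spectrum in $[\tau_{\min}\nu_{\min},\tau_{\max}\nu_{\max}]$. By the choice of $\eta_\Gamma$,
\[
\fn{P-2\eta_\Gamma\Sigma_XP(\Os+D)}
\le(1-2\eta_\Gamma\tau_{\min}\nu_{\min})\Delta_t+2\eta_\Gamma\tau_{\max}R\Delta_t\le\rp\Delta_t.
\]
Hence \eqref{gradG}, \eqref{expG} and $\eta_\Gamma\le1/(\tau_{\max}\nu_{\max})$ give
\begin{equation}\label{stepG}
\|P-\eta_\Gamma\nabla_\Gamma f_n\|_{\cT_\Gamma}
\le(\rp+K\delta)\Delta_t+\frac{C}{\sqrt{\tau_{\max}\nu_{\max}}}\frac{\omega_\Gamma+u}{\sqrt n}.
\end{equation}

\subsection{The update of $\Omega$}
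Since $R\le\nu_{\min}/2$ and $\eta_\Omega\le\nu_{\min}^2/2$, Lemma \ref{lemInv} shows that $\Omega_t$ is invertible and
\[
\fn{D-\eta_\Omega(\Os^{-1}-\Omega_t^{-1}+P^T\Sigma_XP)}
\le\Big(1-\frac{\eta_\Omega}{2\nu_{\max}^2}\Big)\Delta_t+\eta_\Omega\tau_{\max}R\Delta_t\le\rp\Delta_t.
\]
Hence \eqref{gradO}, \eqref{expO} and $\eta_\Omega/\nu_{\min}\le\nu_{\min}$ give
\begin{equation}\label{stepO}
\|D-\eta_\Omega\nabla_\Omega f_n\|_{\cT_\Omega}
\le(\rp+K\delta)\Delta_t+C\nu_{\min}\frac{\omega_\Omega+u}{\sqrt n}.
\end{equation}

\subsection{The convergence result}
By \eqref{sparsity}, the factor $(1-\theta)^{-1/2}$ in Lemma \ref{lemHT} is at most $\rp^{-1/2}$ for both updates. Take $C_2$ and $C_3$ to be common values of $K$ and $C$ in \eqref{stepG} and \eqref{stepO}. Then
\begin{equation}\label{recursion}
\Delta_{t+1}\le\rho\Delta_t+\epsilon.
\end{equation}
For $C_1$ large enough, \eqref{samples} gives
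\[
\rs R+\epsilon\le\frac{K\delta}{\sqrt{\rp}}\le(1-\sqrt{\rp})R,
\]
that is, $\rho R+\epsilon\le R$. Thus $\rho<1$ and $\Delta_{t+1}\le R$. By induction \eqref{recursion} holds for all $t$, and summing the geometric series proves \eqref{conclusion}. \hfill$\square$

\section{Analysis of the projected iteration for convex constraints (Proof of Theorem \ref{thmPG})}
Only Lemmas \ref{lemNet} and \ref{lemHT} use sparsity. The first has the following substitute.

\begin{lemma}\label{lemGen}
If in addition $n\ge m$, then Lemma \ref{lemNet} holds for arbitrary nonempty sets $\cT_1,\dots,\cT_\ell$ of unit vectors.
\end{lemma}

For the second we use the standard projection bound, as in \cite{ORS,LCL}. If $z$ is the projection of $x$ onto a closed convex set $\cK\ni x_\star$, then $\ip{x-z}{x_\star-z}\le0$, and so $\|z-x_\star\|_2^2\le\ip{z-x_\star}{x-x_\star}$. Therefore $\|z-x_\star\|_2\le\|x-x_\star\|_\cT$ whenever $\cT$ contains the unit vectors of $\mathrm{cone}(\cK-x_\star)$.

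Now run Section \ref{secHT} with the sets that define $\bar\omega_\Gamma,\bar\omega_\Omega$ in place of the sparse spheres. Lemma \ref{lemGen} gives \eqref{stepG} and \eqref{stepO} with these widths. The projection bound gives \eqref{recursion} without the factor $\rp^{-1/2}$, that is, with $\rho$ and $\epsilon$ as in Theorem \ref{thmPG}. For $C_4$ large enough, $\rs R+\epsilon\le K\delta\le(1-\rp)R$, which closes the induction. \hfill$\square$

\section{Proof of technical lemmas}
In Lemmas \ref{lemNet} and \ref{lemGen} we may rescale every non-random factor to have operator norm $1$. Then $\sigma=1$, and for variables of unit Frobenius norm we have
\begin{equation}\label{normal}
\fn{A}\le1,\qquad\|B\|\le1.
\end{equation}

\subsection{Proof of Lemma \ref{lemNet}}
Let $\cT$ be the $k$-sparse sphere in $\RR^N$, where we may assume $k\le N$. By the usual volume bound, the unit sphere of each $k$-dimensional coordinate subspace has a $1/2$-net with at most $5^k$ points. Let $\cN$ be the union of these nets. If a vector has been adjoined to $\cT$, adjoin it to $\cN$ too. Each point of $\cT$ equals $v+av'$ with $v\in\cN$, $v'\in\cT$ and $0\le a\le1/2$. Hence $\|x\|_\cT\le\|x\|_\cN+\frac12\|x\|_\cT$, that is, $\|x\|_\cT\le2\|x\|_\cN$ for all $x$. Using this in one variable after another gives
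\begin{equation}\label{netbound}
\sup_{\cT_1\times\dots\times\cT_\ell}|F|\le8\max_{\cN_1\times\dots\times\cN_\ell}|F|.
\end{equation}

With $b=\lfloor N/k\rfloor$ we have $|\cN|\le1+\binom Nk5^k\le1+(10eb)^k$. To compare this with the width, take $k$ disjoint blocks of $b$ coordinates, and in each block put the entry $k^{-1/2}\operatorname{sign}(g_i)$ where $|g_i|$ is largest. The resulting vector lies in $\cT$, so
\[
\omega(\cT)\ge\sqrt k\,\EE\max_{i\le b}|g_i|\ge c\sqrt{k\log(2b)}.
\]
Thus the maximum in \eqref{netbound} runs over at most $e^{Ch^2}$ points.

Fix one of them. By \eqref{normal}, the eigenvalues $\lambda_j$ of the symmetric part of $AB^T$ satisfy $\sum_j\lambda_j^2\le1$. By rotation invariance, $nF$ is distributed as $\sum_{i\le n}\sum_j\lambda_j(g_{ij}^2-1)$ with independent standard Gaussians $g_{ij}$. For $|\lambda|\le1/4$,
\[
\log\EE e^{\lambda(g_{11}^2-1)}=-\lambda-\tfrac12\log(1-2\lambda)\le2\lambda^2.
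\]
Since $h/\sqrt n\le1$, it follows that $\EE\exp(\pm h\sqrt n\,F/4)\le e^{h^2/8}$. Markov's inequality gives
\[
\Pr\big(|F|>yh/\sqrt n\big)\le2e^{h^2/8-yh^2/4}\qquad(y>0).
\]
Take for $y$ a large absolute constant. As $h\ge u\ge1$, a union bound in \eqref{netbound} proves \eqref{deviation}. \hfill$\square$

\subsection{Proof of Lemma \ref{lemHT}}
Let $\cI$ be the set of retained indices and $\cI_\star$ the support of $x_\star$. Put $\cI_-=\cI_\star\setminus\cI$, $\cI_+=\cI\setminus\cI_\star$ and $w=(x-x_\star)_{\cI\cup\cI_\star}$, where a subscript sets all other entries to zero. Since $|\cI\cup\cI_\star|\le2s$, we have $\|w\|_2\le\|x-x_\star\|_\cT$.

If $\cI_-$ is nonempty, then $|\cI_-|/|\cI_+|=(s^\star-j)/(s-j)\le\theta^2$, where $j=|\cI\cap\cI_\star|$. No discarded entry exceeds a retained one in magnitude, so in all cases $\|x_{\cI_-}\|_2\le\theta\|x_{\cI_+}\|_2=\theta\|w_{\cI_+}\|_2$. Now $\HT(x,s)-x_\star=w-x_{\cI_-}$, and
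\[
\|w-x_{\cI_-}\|_2^2\le\|w\|_2^2+2\theta\|w_{\cI_-}\|_2\|w_{\cI_+}\|_2+\theta^2\|w_{\cI_+}\|_2^2
\le(1+\theta+\theta^2)\|w\|_2^2.
\]
The lemma follows from $1+\theta+\theta^2\le(1-\theta)^{-1}$. \hfill$\square$

\subsection{Proof of Lemma \ref{lemInv}}
The matrix $\tilde D=\Os^{-1/2}D\Os^{-1/2}$ has $\|\tilde D\|\le1/2$, so $\Omega$ is invertible. Put $H=\Os^{-1}-\Omega^{-1}$ and $\tilde H=\Os^{1/2}H\Os^{1/2}=I-(I+\tilde D)^{-1}$. Then $\tilde D-\tilde H=\tilde H\tilde D$, and therefore
\[
2\ip{D}{H}=2\ip{\tilde D}{\tilde H}=\fn{\tilde D}^2+\fn{\tilde H}^2-\fn{\tilde H\tilde D}^2
\ge\frac{\fn{D}^2}{\nu_{\max}^2}+\frac34\nu_{\min}^2\fn{H}^2.
\]
Since $\eta\le\frac34\nu_{\min}^2$, expanding the square gives $\fn{D-\eta H}^2\le(1-\eta/\nu_{\max}^2)\fn{D}^2$. Finally, use $\sqrt{1-a}\le1-a/2$. \hfill$\square$

\subsection{Proof of Lemma \ref{lemGen}}
This lemma is used only for Theorem \ref{thmPG}. The plan, decoupling followed by Gaussian comparison, is van Handel's for the norm of a sample covariance matrix \cite[Section 5]{vH}. A related use of the width of a random image set appears in \cite{BMM}.

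We use two textbook results \cite[Theorems 7.2.11 and 5.2.2]{Vershynin}. The Sudakov--Fernique inequality says that if two centered Gaussian processes satisfy $\EE(\xi_a-\xi_b)^2\le\EE(\zeta_a-\zeta_b)^2$ for all $a,b$, then $\EE\sup\xi\le\EE\sup\zeta$. Write $r(\cA)=\sup_{A\in\cA}\|A\|$. For any bounded sets of matrices of compatible sizes,
\[
\fn{AB-A'B'}^2\le2r(\cB)^2\fn{A-A'}^2+2r(\cA)^2\fn{B-B'}^2,
\]
so Sudakov--Fernique yields the Chevet-type rule
\begin{equation}\label{product}
\omega(\cA\cB)\le\sqrt2\,\big(r(\cB)\omega(\cA)+r(\cA)\omega(\cB)\big).
\end{equation}
Gaussian concentration says that $\|\varphi(g)-\EE\varphi(g)\|_{L^q}\le C\sqrt q\,\mathrm{Lip}(\varphi)$ for $q\ge1$. Fix $q=u^2$. Applied to the suprema over $\cT$ and $-\cT$, it gives
\begin{equation}\label{moment}
\Big\|\sup_{x\in\cT}|\ip{g}{x}|\Big\|_{L^q}\le2\omega(\cT)+Cu\sup_{x\in\cT}\|x\|_2.
\end{equation}

Now let $\cA$ and $\cB$ be the ranges of $A$ and $B$ in the product form. Singletons have width zero, so repeated use of \eqref{product} gives $\omega(\cA),\omega(\cB)\le Ch$. If $Z'$ is an independent copy of $Z$, then
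\[
nQ(A,B)=\EE_{Z'}\ip{(Z+Z')A}{(Z-Z')B},
\]
and $(Z+Z',Z-Z')$ is distributed as $\sqrt2(Z',Z)$. Jensen's inequality gives the first step in
\begin{equation}\label{decouple}
n\big\|\sup|F|\big\|_{L^q}\le2\Big\|\sup_{A\in\cA,\,B\in\cB}|\ip{Z'}{ZBA^T}|\Big\|_{L^q}
\le Ch\|r(Z\cB)\|_{L^q}+C\|\omega(Z\cB)\|_{L^q}.
\end{equation}
For the second step, condition on $Z$ and apply \eqref{moment} and \eqref{product} to $(Z\cB)\cA^T$. By \eqref{normal}, the elements of this set have Frobenius norm at most $r(Z\cB)$.

The quantity $r(Z\cB)$ is the supremum of $\ip{Z}{x(By)^T}$ over $B\in\cB$ and unit vectors $x\in\RR^n$, $y\in\RR^m$. So \eqref{moment} and \eqref{product} give
\[
\|r(Z\cB)\|_{L^q}\le C(\sqrt n+\sqrt m+h)\le C\sqrt n.
\]
The function $Z\mapsto\omega(Z\cB)$ is subadditive and, by \eqref{product}, at most $Ch\|Z\|$. Hence it is $Ch$-Lipschitz. Let $G\in\RR^{n\times m}$ be an independent standard Gaussian matrix. Since $\ip{G}{ZB}=\ip{Z}{GB^T}$, Fubini's theorem and \eqref{product} give
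\[
\EE\,\omega(Z\cB)=\EE\,\omega(G\cB^T)\le Ch\,\EE\|G\|\le Ch(\sqrt n+\sqrt m).
\]
By concentration, $\|\omega(Z\cB)\|_{L^q}\le Ch\sqrt n$. Thus \eqref{decouple} gives $\|\sup|F|\|_{L^q}\le Ch/\sqrt n$. A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=e^{-u^2}$, which proves \eqref{deviation}. \hfill$\square$

\section{Additional examples}
These examples explain the three places where our hypotheses are worded differently from those of \cite{LCL}. The proofs above do not use them. Throughout, $u=2$, so that $1-14e^{-u^2}>0.7$.

\subsection{The exponent in the sparsity condition}\label{exExponent}
Hard thresholding is known to have spurious fixed points when $s/s^\star$ is small \cite{LB}. Here is one for the present model. Let
\[
m=1,\quad d=3,\quad\Os=1,\quad\Sigma_X=I+3\cdot\mathbf 1\mathbf 1^T,\quad\Gs=a(7,0,0)^T,\quad a=10^{-3}.
\]
With $\nu_{\min}=\nu_{\max}=\tau_{\min}=1$ and $\tau_{\max}=10$, we get $R=1/80$ and $\eta_\Gamma=1/11$. By \eqref{rhorange}, the choice $s_\Gamma=s_\Omega=2$ meets the condition as printed in \cite{LCL}. Start from the feasible pair $\Gamma_0=a(0,3,3)^T$, $\Omega_0=(1+70a^2)^{-1}$, for which $\Delta_0=\sqrt{67}\,a<R$.

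Here $\Sigma_XP=a(-10,0,0)^T$ and $P^T\Sigma_XP=70a^2$. As $n\to\infty$, we have $W\to0$ in probability. By \eqref{gradG} and \eqref{gradO}, the gradient steps tend to $a(20\Omega_0/11,3,3)^T$ and $\Omega_0$. Thresholding deletes the first entry, so $\Delta_1\to\Delta_0$. But the bound \eqref{conclusion} on $\Delta_1$ tends to $\sqrt{\rp}\,\Delta_0<\Delta_0$.

\subsection{Dense starting points chosen from the data}\label{exStart}
Let $m=1$, $\Os=\Omega_0=1$, $\Sigma_X=I$, $\Gs=0$ and $s_\Gamma=1$, so that $\eta_\Gamma=1/2$. Let $w$ be the first column of $X^TX/n-I$, and start from $\Gamma_0=Rw/\|w\|_2$. Condition \eqref{samples} allows $d\to\infty$ with $n$ of order $\log d$. The first entry of the gradient step is $-R\|w\|_2+O_P(n^{-1/2})$, and $\|w\|_2$ is of order $\sqrt{d/n}$. So $\Delta_1\to\infty$ in probability, while the bound \eqref{conclusion} stays bounded.

\subsection{Convex constraints with many responses}\label{exConvex}
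We use a narrow cone. Such cones also give counterexamples for heavy-tailed designs \cite{FXZT}, but the data here are Gaussian. Let $d=1$, $\Sigma_X=1$ and $\Os=I_m$ with $m\ge4$. Let $\cK_\Gamma$ be a line through $\Gs$, and put
\[
\cK_\Omega=I+\mathcal C,\qquad\mathcal C=\{a(B-I):a\ge0,\ \|B\|_*\le1\},
\]
where $\|\cdot\|_*$ is the nuclear norm. Both sets are closed and convex, so they are sublevel sets of their convex distance functions. We have $\bar\omega_\Gamma\le1$. Since $\fn{B-I}\ge\sqrt m-1$, a standard Gaussian $G\in\RR^{m\times m}$ gives
\[
\bar\omega_\Omega\le\frac{\EE\|G\|+\EE|\tr G|}{\sqrt m-1}\le C.
\]
Fix a large $n$ and start from $(\Gs,\Os)$. Without the condition $n\ge m$, the theorem would bound $\Delta_1$ uniformly in $m$ with probability above $0.7$.

However, $\Omega_1-I$ is the projection of $-\eta_\Omega(E^TE/n-I)$ onto the cone $\mathcal C$. Its norm is at least the inner product of that matrix with any unit element of $\mathcal C$. Choose $-(I+vv^T)/\sqrt{m+3}$, where $v$ is the direction of the first row of $E$. As $m\to\infty$, we have $\fn{E}^2/n-m=O_P(\sqrt m)$ and $\|Ev\|_2^2\ge m-O_P(\sqrt m)$. Hence
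\[
\Delta_1\ge\frac{\eta_\Omega}{\sqrt{m+3}}\Big(\frac{\fn{E}^2}{n}-m+\frac{\|Ev\|_2^2}{n}-1\Big)
\ge\eta_\Omega\frac{\sqrt m}{n}-O_P(1),
\]
which tends to infinity in probability.

\begin{thebibliography}{99}
\bibitem{RLZ} A.~J. Rothman, E.~Levina, and J.~Zhu, ``Sparse multivariate regression with covariance estimation,'' \emph{J. Comput. Graph. Statist.}, vol.~19, 2010.

\bibitem{YL} J.~Yin and H.~Li, ``A sparse conditional Gaussian graphical model for analysis of genetical genomics data,'' \emph{Ann. Appl. Statist.}, vol.~5, 2011.

\bibitem{CLLX} T.~T. Cai, H.~Li, W.~Liu, and J.~Xie, ``Covariate-adjusted precision matrix estimation with an application in genetical genomics,'' \emph{Biometrika}, vol.~100, 2013.

\bibitem{CG} J.~Chen and Q.~Gu, ``High dimensional multivariate regression and precision matrix estimation via nonconvex optimization,'' arXiv:1606.00832, 2016.

\bibitem{CXWMG} J.~Chen, P.~Xu, L.~Wang, J.~Ma, and Q.~Gu, ``Covariate adjusted precision matrix estimation via nonconvex optimization,'' in \emph{Proc. ICML}, 2018, pp.~922--931.

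\bibitem{LCL} X.~Lv, W.~Cui, and Y.~Liu, ``A sharp algorithmic analysis of covariate adjusted precision matrix estimation with general structural priors,'' arXiv:2105.04157, 2021. See also \emph{IEEE Signal Process. Lett.}, vol.~29, pp.~877--881, 2022.

\bibitem{CB} S.~Chen and A.~Banerjee, ``An improved analysis of alternating minimization for structured multi-response regression,'' in \emph{Proc. NeurIPS}, 2018, pp.~6616--6627.

\bibitem{Dirksen} S.~Dirksen, ``Tail bounds via generic chaining,'' \emph{Electron. J. Probab.}, vol.~20, no.~53, 2015.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol.~28, 2008.

\bibitem{MPT} S.~Mendelson, A.~Pajor, and N.~Tomczak-Jaegermann, ``Uniform uncertainty principle for Bernoulli and subgaussian ensembles,'' \emph{Constr. Approx.}, vol.~28, 2008.

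\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.

\bibitem{BWY} S.~Balakrishnan, M.~J. Wainwright, and B.~Yu, ``Statistical guarantees for the EM algorithm: From population to sample-based analysis,'' \emph{Ann. Statist.}, vol.~45, 2017.

\bibitem{LZALH} X.~Li, T.~Zhao, R.~Arora, H.~Liu, and J.~Haupt, ``Stochastic variance reduced optimization for nonconvex sparse learning,'' in \emph{Proc. ICML}, 2016.

\bibitem{SL} J.~Shen and P.~Li, ``A tight bound of hard thresholding,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2018; arXiv:1605.01656.

\bibitem{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{vH} R.~van Handel, ``Structured random matrices,'' in \emph{Convexity and Concentration}. Springer, 2017; arXiv:1610.05200.

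\bibitem{BMM} W.~Bednorz, R.~Martynek, and R.~Meller, ``A Gaussian chain-rule proof of the Banach-space Hanson--Wright bound,'' arXiv:2609.23147, 2026.

\bibitem{Vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{LB} H.~Liu and R.~F. Barber, ``Between hard and soft thresholding: Optimal iterative thresholding algorithms,'' arXiv:1804.08841, 2018.

\bibitem{FXZT} S.~Fu, H.~Xu, Q.~Zhang, and D.~Tao, ``Restricted eigenvalues beyond Gaussian width: Threshold occupancy under heavy tails,'' arXiv:2609.03504, 2026.
\end{thebibliography}
\end{document}
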